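# The Complexity of Nonconvex-Strongly Concave Minimax Problems Whose Homogenized Matrix Has One Negative Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homogeneous second-order descent ascent (HSDA) algorithm of Chen, Xu and Zhang borders the Hessian of the value function with its gradient and a corner entry $-\alpha$. This plants one negative eigenvalue. We ask how hard the problem is when there is no other. We show that $\mathcal O(\Delta\alpha^{-3/7}L_2^{2/7}\varepsilon^{-6/7})$ iterations then suffice to find an $\mathcal O(\varepsilon,\sqrt\varepsilon)$-second-order stationary point. For $\alpha\gtrsim\varepsilon^{24/37}$, no randomized algorithm does better by more than a constant factor. At the value $\alpha=\sqrt{L_2\varepsilon}$ used by HSDA, the complexity is therefore $\Theta(\varepsilon^{-15/14})$, in place of the general optimum $\Theta(\varepsilon^{-3/2})$. The optimal exponent of the condition number falls from $3/4$ to $3/7$, and $\tilde{\mathcal O}(\varepsilon^{-5/4})$ gradients replace $\tilde{\mathcal O}(\varepsilon^{-7/4})$ Hessian-vector products. The bounds for the value function extend to methods of every order.

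## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}f(x,y),\tag{P}$$

where $f$ is smooth and strongly concave in $y$, with no convexity required in $x$. Its value function is $\mathcal F(x):=\max_y f(x,y)$.

Cubic regularization finds an approximate second-order stationary point of $\mathcal F$ in $\mathcal O(\varepsilon^{-3/2})$ iterations [3,4], and this order is optimal [7]. The optimal dependence on the condition number $\kappa$ is now known to be $\kappa^{3/4}$ [5]; see also [6]. For gradient methods on functions with Lipschitz Hessian, the order $\varepsilon^{-7/4}$ is optimal [8,9,10].

The HSDA algorithm [1], which builds on [2], attains the $\varepsilon^{-3/2}$ rate by following the lowest eigenvector of the homogenized matrix

$$G(x;\alpha):=\begin{bmatrix}\nabla^2\mathcal F(x)&\nabla\mathcal F(x)\\ \nabla\mathcal F(x)^\top&-\alpha\end{bmatrix}.$$

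One argument made for this approach in [1] is the gap between the two lowest eigenvalues of $G$. In general that gap can vanish: for the Hessian $\operatorname{diag}(-2\alpha,0)$ and gradient $(0,\sqrt2\alpha)$, the lowest eigenvalue is double. The gap is at least $\alpha$, however, when $G$ has only one negative eigenvalue. This suggests our question.

> If $G(x;\alpha)$ has exactly one negative eigenvalue at every $x$, how many iterations does (P) require?

The condition is classical. The matrix $G(x;0)$ is the bordered Hessian of quasiconvex programming [11]. For $\alpha>0$ the condition says that $e^{\mathcal F/\alpha}$ is convex, which is $r$-convexity in the sense of Avriel [12].

Maximization can produce such functions. An adversary who reweights losses $l_i$ under an entropy penalty of strength $\alpha$ yields $\mathcal F=\alpha\log\sum_i e^{l_i/\alpha}$. This satisfies the condition for the nonconvex Cauchy losses $l_i(x)=\log(1+(a_i^\top x-b_i)^2)$ whenever $\alpha\le2$.

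To our knowledge, the oracle complexity of this class has not been determined. The closest results concern convex functions, where second-order methods need $\tilde\Theta(\varepsilon^{-6/7})$ iterations [17,18], and first-order acceleration for quasar-convex functions [19]. Convex theory applied to $e^{\mathcal F/\alpha}$ does not answer the question. The third derivative of that function involves $\|\nabla\mathcal F\|\|\nabla^2\mathcal F\|/\alpha$ and $\|\nabla\mathcal F\|^3/\alpha^2$, which the Lipschitz constant of $\nabla^2\mathcal F$ does not control.

### 1.1 Contributions

We propose a staged accelerated descent ascent (SADA) algorithm and prove matching lower bounds.

| Oracle | General problems | One negative eigenvalue | At $\alpha\asymp\sqrt\varepsilon$ |
|---|---|---|---|
| Second order, for $\mathcal F$ | $\Theta(\Delta L_2^{1/2}\varepsilon^{-3/2})$ | $\Theta(\Delta\alpha^{-3/7}L_2^{2/7}\varepsilon^{-6/7})$ | $\varepsilon^{-15/14}$ |
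| Second order, for $f$ | $\tilde\Theta(\Delta\ell_2^{1/2}\kappa^{3/4}\varepsilon^{-3/2})$ | $\tilde\Theta(\Delta\alpha^{-3/7}\ell_2^{2/7}\kappa^{3/7}\varepsilon^{-6/7})$ | $\varepsilon^{-15/14}$ |
| First order, for $\mathcal F$ | $\Theta(\Delta L_1\varepsilon^{-2})$ | $\tilde\Theta(\Delta\alpha^{-1/2}L_1^{1/2}\varepsilon^{-1})$ | $\varepsilon^{-5/4}$ |

With the other parameters fixed, the three new bounds are tight for $\varepsilon^{24/37}\lesssim\alpha\lesssim1$, for $\varepsilon^{24/37}\lesssim\alpha\lesssim\varepsilon^{1/3}$, and for $\varepsilon^{2/3}\lesssim\alpha\lesssim1$, respectively. The last row places no bound on $L_2$. The algorithms are deterministic. The lower bounds hold for randomized algorithms that receive derivatives of all orders.

Two ingredients are specific to this class. First, adding a weak quadratic to $\mathcal F$ restores the convexity inequality up to constant factors, and this is enough for optimal acceleration. Second, $\Delta/\alpha$ hard convex problems can be placed in series without creating a second negative eigenvalue.

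**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\Pi_V$ for projection onto $V$. The constant $L_p$ is a Lipschitz constant of the $p$th derivative of $\mathcal F$. Hidden constants depend only on $p$, and a tilde on $\mathcal O$ or $\Theta$ hides logarithms. A point is $\mathcal O(\varepsilon,\sqrt\varepsilon)$-second-order stationary if $\|\nabla\mathcal F\|=\mathcal O(\varepsilon)$ and $\nabla^2\mathcal F\succeq-\mathcal O(\sqrt\varepsilon)I$ there, for fixed smoothness constants.

## 2 A Staged Accelerated Descent Ascent Algorithm

Fix an order $p\ge1$ and a constant $M>0$, and put

$$a:=\frac\alpha\varepsilon\Big(\frac M\varepsilon\Big)^{1/p},\qquad \sigma:=\frac{\varepsilon^2}\alpha,\qquad h:=\frac\alpha{100}.$$

A stage with center $\bar x$ works on

$$\Psi:=\mathcal F+q,\qquad q(x):=\tfrac\sigma2\|x-\bar x\|^2,$$

until it finds a small gradient or lowers $\mathcal F$ by about $h$. It has two components.

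- **Inner maximization.** Accelerated ascent in $y$ supplies estimates $\tilde{\mathcal F}$ and $\tilde\nabla\mathcal F$ with errors at most $\xi_0:=10^{-5}\alpha/a^3$ and $\xi_1:=10^{-4}\varepsilon/a$. Each estimate is computed once and stored. We set $\tilde\Psi:=\tilde{\mathcal F}+q$.
- **Steps.** A point $u$ is a *$(p,M)$-step from $x$* if $g=\nabla\Psi(u)$ satisfies
$$\|g\|\le\varepsilon/4\qquad\text{or}\qquad g^\top(x-u)\ge\|g\|\,(\|g\|/M)^{1/p}.\tag{2.1}$$

The inequality in (2.1) goes back to Nesterov [21], and proximal stages are used for nonconvex problems in [8]. The inner loop below is a restarted linear coupling [20] form of Monteiro–Svaiter acceleration [14]. That the latter can be run without bisection is due to [15,16]. Our clipping plays the role of the damping in [15].

**Algorithm 1 (SADA).**

**Step 1.** Input $x_1,\varepsilon,\alpha,p,M$. Set $\bar x=x_1$.

**Step 2** (new stage). Set $w=\bar x$ and $j=0$.

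**Step 3** (round $j$). Set
$$D=\frac{2\alpha}{5\varepsilon}2^{-j},\quad \Gamma=\frac{\sigma D^2}8,\quad \frac1\tau=\Big\lceil\Big(\frac{MD^{p+1}}\Gamma\Big)^{\frac2{3p+1}}\Big\rceil,\quad r=\Big(\frac{\tau\Gamma}M\Big)^{\frac1{p+1}}.$$
Set $v=w$, and let $V$ be the ball of radius $D$ about this point.

**Step 4.** Repeat $73/\tau$ times:

- **(4a)** Set $x=(1-\tau)w+\tau v$ and compute a $(p,M)$-step $u$ from $x$.
- **(4b)** If $\|\tilde\nabla\mathcal F(u)\|\le3\varepsilon/4$, return $u$. If $\tilde{\mathcal F}(u)\le\tilde{\mathcal F}(\bar x)-h$, set $\bar x=u$ and go to Step 2.
- **(4c)** Set $\tilde g=\tilde\nabla\mathcal F(u)+\nabla q(u)$ and $\lambda=r/\max\{\|\tilde g\|,Mr^p\}$. Replace $v$ by $\Pi_V(v-\lambda\tilde g/\tau)$. If $\tilde\Psi(u)<\tilde\Psi(w)$, replace $w$ by $u$.

**Step 5.** Increase $j$ by one and go to Step 3.

### 2.1 Complexity Analysis

**Assumption 2.1.** The function $f$ is $\mu$-strongly concave in $y$, $\|\nabla^2f\|\le\ell_1$, and $\nabla^2f$ is $\ell_2$-Lipschitz. We put $\kappa:=\ell_1/\mu$.

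**Assumption 2.2.** The function $\mathcal F$ is $C^2$, $\mathcal F(x_1)-\inf\mathcal F\le\Delta$, and $G(x;\alpha)$ has exactly one negative eigenvalue for every $x$.

Under Assumption 2.1 one may take $L_1=(1+\kappa)\ell_1$ and $L_2=(1+\kappa)^3\ell_2$. Also, $\tilde{\mathcal O}(\sqrt\kappa)$ ascent steps evaluate $\mathcal F$, $\nabla\mathcal F$ and $\nabla^2\mathcal F$ to inverse polynomial accuracy [4], [1, Lemmas 2.1 and 2.3]. The iteration bound of this section uses only Assumption 2.2 and (2.1).

We begin with the classical reformulation of the eigenvalue condition.

**Lemma 2.1** (cf. [12]). The matrix $G(x;\alpha)$ has exactly one negative eigenvalue for every $x$ if and only if $e^{\mathcal F/\alpha}$ is convex. In that case $\nabla^2\mathcal F\succeq-\nabla\mathcal F\nabla\mathcal F^\top/\alpha$, the condition holds for every smaller $\alpha>0$, and

$$\nabla\mathcal F(u)^\top(u-w)\ge\phi\big(\mathcal F(u)-\mathcal F(w)\big),\qquad \phi(t):=\alpha(1-e^{-t/\alpha}).\tag{2.2}$$

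*Proof.* The matrix $G$ is congruent to $\operatorname{diag}(\nabla^2\mathcal F+\nabla\mathcal F\nabla\mathcal F^\top/\alpha,\,-\alpha)$. The first block is a positive multiple of $\nabla^2e^{\mathcal F/\alpha}$, and it increases as $\alpha$ decreases. Inequality (2.2) is the gradient inequality for $e^{\mathcal F/\alpha}$. ∎

The next lemma supplies steps.

**Lemma 2.2.** Suppose that vectors $g,s$ satisfy $\|g\|\ge\varepsilon/5$ and

$$\big\|g+3L\|s\|^{p-1}s\big\|\le L\|s\|^p+\varepsilon/40.\tag{2.3}$$

Then $\|g\|\le5L\|s\|^p$ and $-g^\top s\ge\frac3{10}\|g\|\|s\|$.

*Proof.* Since $\varepsilon/40\le\|g\|/8$, we get $\|g\|\le\frac{32}7L\|s\|^p$. The right side of (2.3) is then at most $\frac{11}7L\|s\|^p$. Hence $-g^\top s\ge\frac{10}7L\|s\|^{p+1}\ge\frac{10}{32}\|g\|\|s\|$. ∎

Let $\mathcal T$ be the Taylor polynomial of degree $p$ of $\mathcal F$ at $x$, and let $s$ minimize

$$\mathcal T(s)+q(x+s)+\tfrac{3L_p}{p+1}\|s\|^{p+1}.$$

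The optimality condition gives (2.3) for $g=\nabla\Psi(x+s)$ and $L=L_p$. Thus $x+s$ is a $(p,M)$-step with $M=5\cdot4^pL_p$.

Inexact derivatives suffice. For $p=1$, a gradient error $\varepsilon/48$ is harmless. For $p=2$ we may also allow a Hessian error $\sqrt{L\varepsilon}/12$, because

$$\tfrac L2\|s\|^2+\tfrac{\sqrt{L\varepsilon}}{12}\|s\|+\tfrac\varepsilon{48}\le L\|s\|^2+\tfrac\varepsilon{40}.\tag{2.4}$$

We now fix one stage, assume $a\ge1$, and normalize $\mathcal F(\bar x)=0$. Let $\mathcal B:=\{q\le2h\}$, which is a ball of radius $\alpha/(5\varepsilon)$.

The eigenvalue condition is not preserved by adding a convex function. Near $\bar x$, however, the curvature of $q$ pays for the loss, in the spirit of the convexity indices of [13].

**Lemma 2.3.** Let $w\in\mathcal B$, $\mathcal F(w)\le h$ and $\mathcal F(u)\ge-4h$. With $t:=\Psi(u)-\Psi(w)$,

$$\nabla\Psi(u)^\top(u-w)\ge\min\{2t,\ t/2,\ h\}+\tfrac\sigma4\|u-w\|^2.$$

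*Proof.* Put $d=\mathcal F(u)-\mathcal F(w)$, $e=q(u)-q(w)$ and $Q=\frac\sigma2\|u-w\|^2$. Then

$$t=d+e,\qquad d\ge-5h,\qquad e\ge-2h,\qquad |e-Q|\le\sqrt{8hQ}.$$

By (2.2), the left side of the claim is at least $\phi(d)+e+Q$. The function $\phi$ is increasing, and $\phi(d)\ge d-d^2/\alpha$ for $|d|\le\alpha$.

If $Q\ge14h$, then $e\ge0$, so $\phi(d)+e+Q\ge Q-6h\ge h+Q/2$. If $d\ge5h$, then $\phi(d)+e+Q\ge2h+Q$.

In the remaining case, $|d|\le5h$ and $e^2\le2Q^2+16hQ\le44hQ$. From

$$d^2=dt-de\le5h|t|+d^2/2+e^2/2$$

we obtain $d^2\le10h|t|+44hQ$. Therefore $\phi(d)+e+Q\ge t-|t|/10+Q/2$. ∎

Let $z$ minimize $\Psi$ over $\mathcal B$, so that $\mathcal F(z)\le\Psi(z)\le0$. Call an iteration *continuing* if it reaches (4c).

**Lemma 2.4.** In a continuing iteration,

$$\mathcal F(u)\ge-\tfrac32h,\qquad \Psi(u)\ge\Psi(z),\qquad \|\nabla\Psi(u)\|>\varepsilon/4.$$

Throughout the stage, $w\in\mathcal B$ and $-\frac32h\le\mathcal F(w)\le\Psi(w)\le h/2$.

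*Proof.* The first bound follows from (4b) and $2\xi_0\le h/2$. The second is clear if $u\in\mathcal B$; otherwise $\Psi(u)>0\ge\Psi(z)$.

For the third, suppose that $\|\nabla\Psi(u)\|\le\varepsilon/4$, and let $\theta=\sigma\|u-\bar x\|$. By (2.2),

$$\nabla\Psi(u)^\top(u-\bar x)\ge-2h+\sigma\|u-\bar x\|^2.$$

Hence $\theta^2\le\theta\varepsilon/4+\varepsilon^2/50$, so $\theta\le\varepsilon/3$. Then $\|\nabla\mathcal F(u)\|\le7\varepsilon/12$, and (4b) would have returned $u$.

Finally, $w$ is either $\bar x$ or the point $u$ of a continuing iteration, and $\Psi(w)\le2\xi_0\le h/2$. Thus $q(w)\le2h$. ∎

**Lemma 2.5.** At the start of round $j$ we have $\|w-z\|\le D$, and also $\Psi(w)\le\Psi(z)+\Gamma$ if $j\ge1$. During the round, $\|x-w\|\le4\tau D$. If $2^j\ge8a/5$, the first iteration of the round ends the stage.

*Proof.* We use induction on $j$. The first assertion holds for $j=0$ because $z\in\mathcal B$. Assume it for round $j$, and write $g=\nabla\Psi(u)$.

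*The last round.* Suppose that the first iteration, in which $x=w$, is continuing. Lemmas 2.3 and 2.4 give $g^\top(u-z)\ge0$. By (2.1),

$$\|g\|D\ge g^\top(x-z)\ge\|g\|(\|g\|/M)^{1/p}.$$

Hence $D>\frac14(\varepsilon/M)^{1/p}$, which means $2^j<8a/5$. This proves the last assertion.

For $2^j<8a/5$ we have $1/\tau\le4a$, $\tau\Gamma\ge\alpha/(512a^3)$ and $\Gamma/D\ge\varepsilon/(32a)$. Therefore

$$5\xi_0+2\tau D\xi_1\le\tau\Gamma/16.\tag{2.5}$$

*Decrease of the gap.* Suppose that the round is completed and ends with $\Psi(w)>\Psi(z)+\Gamma/4$. Then every $u$ in it satisfies $\Psi(u)\ge\Psi(z)+\Gamma/4-2\xi_0$. Let $\delta\ge0$ be the decrease of $\tilde\Psi(w)$ in one iteration. Lemma 2.3 gives

$$g^\top(u-z)\ge\Gamma/8-\xi_0,\qquad g^\top(u-w)\ge-2\delta-4\xi_0.$$

Since $\|\tilde g\|\le1.1\|g\|$ and $(\|\tilde g\|/M)^{1/p}\ge\lambda\|\tilde g\|$, condition (2.1) gives $g^\top(x-u)\ge\frac34\lambda\|\tilde g\|^2$. Now use the identity

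$$\tau(v-z)=(x-u)+(1-\tau)(u-w)+\tau(u-z),$$

together with $\|v-z\|\le2D$ and (2.5). We obtain

$$\tau\tilde g^\top(v-z)\ge\tfrac34\lambda\|\tilde g\|^2+\tau\Gamma/16-2\delta.$$

As $z\in V$, the updated point $v^+$ satisfies

$$\frac{\tau^2}2\big(\|v-z\|^2-\|v^+-z\|^2\big)\ge\frac{\lambda^2\|\tilde g\|^2}4+\frac{\lambda\tau\Gamma}{16}-2\lambda\delta\ge\frac{r^2}{16}-\frac{2r^2}{\tau\Gamma}\delta.$$

The last inequality holds because $\lambda\le r^2/(\tau\Gamma)$, and either equality holds there or $\lambda\|\tilde g\|=r$.

The numbers $\delta$ sum to at most $2\Gamma$. For $j=0$ this follows from (4b), and for $j\ge1$ from the induction hypothesis. The choice of $\tau$ gives $\tau^3D^2\le r^2$. Summing over the round yields

$$\frac{73r^2}{16\tau}\le\frac{\tau^2D^2}2+\frac{4r^2}\tau\le\frac{72r^2}{16\tau},$$

a contradiction. So a completed round ends with $\Psi(w)\le\Psi(z)+\Gamma/4$.

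*Decrease of the distance.* Once round $0$, in which $\Gamma=2h$, is completed, we know that $\Psi(z)\ge-2h$. Hence $\mathcal F(z)\ge-4h$, and Lemma 2.3 applies with $u=z$. Optimality of $z$ gives $\nabla\Psi(z)^\top(z-w)\le0$, so

$$\|w-z\|^2\le8\big(\Psi(w)-\Psi(z)\big)/\sigma.\tag{2.6}$$

At the end of round $j$ this gives $\|w-z\|\le D/2$, which completes the induction.

During any round, $\|w-z\|\le2D$. This follows from (2.6) if $j\ge1$, and from $w,z\in\mathcal B$ if $j=0$. Hence $\|x-w\|=\tau\|v-w\|\le4\tau D$. ∎

**Theorem 2.1.** Let Assumption 2.2 hold with $\alpha\le\Delta$ and $a\ge1$. SADA returns a point $u$ with

$$\|\nabla\mathcal F(u)\|\le\varepsilon,\qquad \nabla^2\mathcal F(u)\succeq-(\varepsilon^2/\alpha)I.$$

It takes $\mathcal O\big(\frac\Delta\alpha a^{2p/(3p+1)}\big)$ iterations if $p\ge2$, and $\mathcal O\big(\frac\Delta\alpha\sqrt a\log(2a)\big)$ iterations if $p=1$.

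*Proof.* Every stage except the last lowers $\mathcal F$ by at least $h/2$, so there are at most $1+200\Delta/\alpha$ stages. By Lemma 2.5, a stage has at most

$$1+73\sum_{j\ge0:\ 2^j<8a/5}\Big(1+\big(8a^p2^{-j(p-1)}\big)^{\frac2{3p+1}}\Big)$$

iterations. Summing gives the stated counts. The guarantees at $u$ follow from (4b) and Lemma 2.1. ∎

**Remark 2.1.** For $p=2$ the bound is $\mathcal O(\Delta\alpha^{-3/7}L_2^{2/7}\varepsilon^{-6/7})$, and $\varepsilon^2/\alpha\le\sqrt{M\varepsilon}$. At $\alpha=\sqrt{L_2\varepsilon}$ it equals $\mathcal O(\Delta L_2^{1/14}\varepsilon^{-15/14})$. At the same $\alpha$, the choice $p=1$ finds a second-order stationary point with $\tilde{\mathcal O}(\varepsilon^{-5/4})$ value and gradient evaluations.

HSDA itself cannot gain in this way. Its steps have length at most $\sqrt{\varepsilon/L_2}$, while even a convex function of one variable can force it to travel a distance of order $\Delta/\varepsilon$.

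## 3 Envelope Staged Accelerated Descent Ascent Algorithm

Substituting $L_2=(1+\kappa)^3\ell_2$ in Theorem 2.1 gives the factor $\kappa^{6/7}$, before the ascent steps are counted. We reduce the total cost to $\kappa^{3/7}$ by computing steps through the Moreau envelope, whose improved smoothness was found in [5]. We do not need the envelope to inherit Assumption 2.2.

Suppose that $\sigma\le\ell_1$. Define

$$\Phi(x):=\min_u\{\Psi(u)+2\ell_1\|u-x\|^2\},\qquad \tilde L:=\ell_2(4+2\kappa)^{3/2},$$

and let $u^*(x)$ be the minimizer. An *$\bar\varepsilon$-solution for $x$* is a pair $(u,y)$ at which the gradient of $f(u,y)+q(u)+2\ell_1\|u-x\|^2$ has norm at most $\bar\varepsilon$. We take $\bar\varepsilon$ to be a sufficiently small inverse polynomial in the parameters.

**Algorithm 2 (ESADA).** Run Algorithm 1 with $p=2$ and $M=80\tilde L$, computing each step from $x$ as follows.

**Step 1.** From an $\bar\varepsilon$-solution for $x$, form estimates $\hat g,\hat H$ of $\nabla\Phi(x),\nabla^2\Phi(x)$.

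**Step 2.** Let $s$ minimize $\hat g^\top s+\frac12s^\top\hat Hs+\tilde L\|s\|^3$.

**Step 3.** Compute an $\bar\varepsilon$-solution $(u,y)$ for $x+s$. Return $u$, with $\tilde{\mathcal F}(u)=f(u,y)$ and $\tilde\nabla\mathcal F(u)=\nabla_xf(u,y)$.

### 3.1 Complexity Analysis

A *call* evaluates $(f,\nabla f,\nabla^2f)$ at one point. We use the following results, applied to $f+q$.

**Lemma 3.1** ([5, Propositions 2 and 3, Lemmas 5, 6, 9 and 10]). Under Assumption 2.1:

1. We have $\nabla\Phi(x)=4\ell_1(x-u^*(x))=\nabla\Psi(u^*(x))$, and $\nabla^2\Phi$ is $\tilde L$-Lipschitz.
2. An $\bar\varepsilon$-solution lies within $\bar\varepsilon/\mu$ of the saddle point. One call there gives $\hat g,\hat H$ with errors at most $\varepsilon/128$ and $(\tilde L\varepsilon)^{1/2}/128$.
3. An $\bar\varepsilon$-solution can be found with $\tilde{\mathcal O}(\sqrt\kappa)$ calls. Given one for $x'$, one for $x$ can be found with $\tilde{\mathcal O}(1+\tilde L\|x-x'\|/\ell_1)$ calls.

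**Lemma 3.2.** Algorithm 2 produces $(2,M)$-steps.

*Proof.* Put $u^*=u^*(x+s)$, $g^*=\nabla\Psi(u^*)$ and $g=\nabla\Psi(u)$. Choose $\bar\varepsilon$ so that

$$\|g-g^*\|\le\varepsilon/500,\qquad \|u-u^*\|\le(\varepsilon/\tilde L)^{1/2}/500.$$

Suppose that $\|g\|>\varepsilon/4$. Then $\|g^*\|\ge\varepsilon/5$. Since $g^*=\nabla\Phi(x+s)$, inequality (2.4) shows that Lemma 2.2 applies to $(g^*,s)$ with $L=\tilde L$.

Let $\varrho=\|s\|+\|g^*\|/(4\ell_1)$. From $x-u^*=-s+g^*/(4\ell_1)$ we get

$$\|x-u^*\|\le\varrho,\qquad g^{*\top}(x-u^*)\ge0.3\|g^*\|\varrho,\qquad \varrho\ge(\|g^*\|/(5\tilde L))^{1/2}.$$

The two errors above are at most $\|g^*\|/100$ and $\varrho/100$. Hence

$$g^\top(x-u)\ge0.27\|g^*\|\varrho\ge\|g\|(\|g\|/M)^{1/2}.\qquad∎$$

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold with $\alpha\le\Delta$ and $1\le a\le(\ell_1^2/(M\varepsilon))^{7/6}$. ESADA returns a point with $\|\nabla\mathcal F\|\le\varepsilon$ and $\nabla^2\mathcal F\succeq-\sqrt{M\varepsilon}\,I$ after

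$$\tilde{\mathcal O}\big(\sqrt\kappa+\Delta\alpha^{-3/7}\ell_2^{2/7}\kappa^{3/7}\varepsilon^{-6/7}\big)$$

calls in total.

*Proof.* Put $r_*=\ell_1/M$. The hypothesis on $a$ implies

$$\sigma\le\ell_1,\qquad a^{3/7}\sqrt{\varepsilon/M}\le r_*,\qquad \alpha\le Mr_*^3=\ell_1r_*^2.$$

By Theorem 2.1 and Lemma 3.2, the output has the stated properties and there are $\mathcal O(\Delta a^{4/7}/\alpha)$ iterations. By Lemma 3.1(3), it suffices to show that the points for which solutions are requested move by $\mathcal O(r_*)$ per iteration on average.

Lemma 2.5 gives

$$\|x-w\|\le4\tau D=\mathcal O\big(a^{3/7}\sqrt{\varepsilon/M}\big)=\mathcal O(r_*).$$

For every $s'$, the quadratic model $\hat g^\top s'+\frac12s'^\top\hat Hs'$ differs from $\Phi(x+s')-\Phi(x)$ by at most $\frac12\tilde L\|s'\|^3+\varepsilon^{3/2}\tilde L^{-1/2}$. Comparing $s$ with $w-x$ in Step 2 therefore gives

$$\Phi(x+s)+\tfrac12\tilde L\|s\|^3\le\Phi(w)+\mathcal O(Mr_*^3).$$

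Here $\Phi(w)\le\Psi(w)\le\mathcal F(\bar x)+h$. For small $\bar\varepsilon$ we also have

$$\Phi(x+s)\ge\mathcal F(u)+2\ell_1\|u-x-s\|^2-\alpha.$$

Consequently,

$$\|s\|+\|u-x\|=\mathcal O(r_*)\Big(1+\frac{(\mathcal F(\bar x)-\mathcal F(u))_+}\alpha\Big).$$

The bracket is $\mathcal O(1)$ in continuing iterations. Over the iterations that end a stage, it sums to $\mathcal O(\Delta/\alpha)$. The next point $x$ lies within $\mathcal O(r_*)$ of $w$ or $u$.

Finally, changing the center from $\bar x$ to $u$ has the same effect on the saddle problem as moving $x$ by $\sigma(u-\bar x)/(4\ell_1)$. This vector has norm at most $\|u-x\|+\mathcal O(r_*)$, because $\sigma\|w-\bar x\|\le\varepsilon\le\ell_1r_*$. The claim follows. ∎

## 4 Lower Complexity Bounds

We place many copies of Nemirovski's convex function [22] in series. Smoothed versions of that function give the convex higher-order lower bounds of [23], and we hide coordinates by a random rotation as in [7].

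The difficulty is that completed blocks cannot simply be switched off, since the sublevel sets must remain convex. If they kept their original slopes, they would share the gradient and make it small. We therefore make each block steeper as the function value moves away from its own level.

### 4.1 The hard instance

Fix a smooth even function $\chi$ supported in $[-\frac12,\frac12]$ with $\int\chi^2=1$. Let $\zeta_1,\zeta_2,\dots$ be independent with density $\chi^2$. For a vector $t$ of any length, define

$$S(t):=\log\mathbb E\exp\big(\max_j(t_j+\zeta_j)\big).$$

An entry is *active* if $t_j\ge\max_lt_l-1$. Inactive entries, which may equal $-\infty$, can be deleted without changing $S$.

**Lemma 4.1.** The function $S$ is convex, $|S(t)-\max_jt_j|\le\frac12$, and $\nabla S$ is a probability vector supported on the active entries. Each derivative of $S$ of order at least one is bounded in operator norm, independently of the length of $t$.

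*Proof.* A mixture of log-convex functions is log-convex, so $S$ is convex. The next two claims follow from $|\zeta_j|\le\frac12$, monotonicity, and $S(t+\theta\mathbf 1)=S(t)+\theta$.

Let $X(\zeta)=\prod_j\chi(\zeta_j)$, and let $d$ be a unit vector. Moving derivatives onto the density $X^2$ gives

$$|\partial_d^ke^{S(t)}|\le e^{S(t)+1}\sum_{l=0}^k\binom kl\|\partial_d^lX\|_{L^2}\|\partial_d^{k-l}X\|_{L^2}.$$

By Plancherel's theorem, $\|\partial_d^lX\|_{L^2}^2=\mathbb E(\sum_jd_jY_j)^{2l}$, where the $Y_j$ are independent with density $|\hat\chi|^2$. These variables are symmetric and have all moments. Khintchine's and Minkowski's inequalities bound the expectation by a constant depending only on $l$. The chain rule for the logarithm finishes the proof. ∎

Fix positive integers $K$ and $B$, and put

$$\beta:=K^{-p/(p+1)},\qquad \eta:=\frac1{6K\beta},\qquad T:=BK.$$

We require $B\le\beta^{-2}$. The steepening profile $\omega$ is the odd function defined by

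$$\omega(0)=0,\qquad \omega'=\vartheta(\omega),\qquad \vartheta(s):=\frac{\beta\sqrt{1+s^2}}{1+\beta\sqrt{1+s^2}}.$$

Its derivatives of each positive order are bounded uniformly in $\beta\le1$. Since $|(\log\vartheta)'|\le\frac12$, we have $\omega''+\omega'^2\ge0$, so $e^\omega$ is convex. Moreover,

$$\tfrac12\beta|t|\le|\omega(t)|\le\min\{|t|,\sinh(\beta|t|)\}.\tag{4.1}$$

Given orthonormal vectors $e_1,\dots,e_T\in\mathbb R^n$, write $x_l=e_l^\top x$. Group these coordinates in order into blocks $x_{b,i}$, with $1\le b\le B$ and $1\le i\le K$. Define the convex functions

$$\varphi_b(x):=\tfrac1{3K}S\big((-3K\beta x_{b,i}-3i)_{i\le K}\big).$$

With $t_b:=\max_i(-\beta x_{b,i})$, they satisfy $t_b-\frac76\le\varphi_b\le t_b$.

The hard function $F$ is $S$ applied to the following *pieces*:

$$P_b=\log(\varphi_b+2)_+-3b,\qquad Q_{b,i}=\omega(-x_{b,i})-3b-2,$$

$$Z=2\sqrt{1+\|x\|^2}-R,\qquad\text{and the constant }-3B-2.$$

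Here $\log0=-\infty$, and $R$ is sufficiently large in terms of $B$ and $K$. Let $F^{[j]}$ be obtained by replacing $x_l$ with $0$ for all $l>j$ in the pieces $P_b$ and $Q_{b,i}$.

**Lemma 4.2.** The function $F$ is smooth, $e^F$ is convex, and $F(0)-\inf F\le6B$. The derivatives of $F$ and $F^{[j]}$ of orders $1,\dots,p+1$ are $\mathcal O(1)$.

*Proof.* The exponential of every piece is convex, and $e^F$ is an average of maxima of positive multiples of these exponentials. So $e^F$ is convex. Also $F(0)\le0$ and $F\ge-3B-\frac52$.

If $P_b$ is active, comparison with $\max_iQ_{b,i}$ gives $\log(\varphi_b+2)\ge\omega(\varphi_b/\beta)-3$. By (4.1),

$$e^{-7}\le\varphi_b+2\le14.\tag{4.2}$$

The $k$th derivative of $\varphi_b$ is $\mathcal O((K\beta)^k/K)$, which is $\mathcal O(1)$ for $k\le p+1$. Thus every active piece has bounded derivatives of these orders.

The $P_b$ depend on disjoint sets of coordinates, as do the $Q_{b,i}$. Hence the vector of active pieces also has bounded derivatives in the Euclidean norm. Pieces that are inactive at a point remain inactive nearby, so Lemma 4.1 and the chain rule apply. The same argument covers $F^{[j]}$. ∎

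**Lemma 4.3.** If $|x_l|<\eta$ for all $l\ge j$, or if $\|x\|>R+2$, then $F=F^{[j]}$ near $x$.

*Proof.* In the second case $Z>\|x\|+2$, while every other piece is at most $\|x\|$. So only $Z$ is active.

In the first case, let coordinate $j$ lie in block $b$. Inside $\varphi_b$, its entry exceeds every later entry by more than $2$. Thus $\varphi_b$ is unchanged by the replacement. Also $\varphi_b\ge-\frac43$, so $P_b>-3b-\frac12$.

For coordinates after $j$ and blocks $b'>b$,

$$Q\le\sinh\tfrac16-3b-2<-3b-\tfrac32,\qquad P_{b'}\le\log\tfrac{13}6-3b-3<-3b-2.$$

These pieces are inactive both before and after the replacement. ∎

**Lemma 4.4.** If $|x_T|<\eta$ or $\|x\|>R+2$, then $\|\nabla F(x)\|=\Omega(\beta/\sqrt K)$.

*Proof.* In the second case, $\|\nabla F\|=\|\nabla Z\|\ge1$. In the first case, $P_B>-3B-\frac12$, so the constant piece is inactive. Write

$$\nabla F=\pi_Z\nabla Z+g,\qquad g=\sum_bg_b,$$

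where $g_b$ is the contribution of the pieces of block $b$. Let $\pi_b$ be their total weight in $\nabla S$. All coordinates of $g_b$ are nonpositive.

Every active piece is within $\frac32$ of $F$. Hence an active $Q_{b,i}$ has slope of magnitude at least $e^{-7/4}\vartheta(F+3b)$. If $P_b$ is active, (4.2) gives $|F+3b|\le9$, and the coordinates of $\nabla P_b$ sum to at most $-\beta/14$. In either case the contribution per unit weight is $\Omega(\vartheta(F+3b))$. Therefore

$$\sqrt K\,\|g_b\|=\Omega\big(\pi_b\,\vartheta(F+3b)\big).$$

The steepening now enters through the estimate

$$\sum_{b\le B}\vartheta(F+3b)^{-2}\le2B+\frac2{\beta^2}\sum_b\frac1{1+(F+3b)^2}=\mathcal O(\beta^{-2}).$$

By the Cauchy–Schwarz inequality, $\|g\|\ge(1-\pi_Z)\gamma$ for some $\gamma=\Omega(\beta/\sqrt K)$ with $\gamma\le1$. If $\pi_Z\le\gamma/6$, it follows that $\|\nabla F\|\ge\gamma/2$.

Otherwise $Z$ is active, so $Z\ge-3B-3$ and $\|x\|\ge R/4$. In particular, $x^\top\nabla Z\ge\|x\|$.

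Every coordinate in the support of $g$ satisfies $x_l\le6B/\beta$. For an active $Q_{b,i}$, this follows from $Q_{b,i}\ge-3B-3$ and (4.1). For an active entry of an active $P_b$, it follows from $-\beta x_{b,i}\ge\varphi_b>-2$. The coordinates of $g$ have absolute sum at most $e^7$. Thus, for large $R$,

$$\|\nabla F\|\ge\frac{x^\top\nabla F}{\|x\|}\ge\frac\gamma6-\frac{24e^7B}{\beta R}\ge\frac\gamma{12}.\qquad∎$$

### 4.2 Complexity Analysis

An algorithm may be randomized and may query arbitrary points. Each query returns the value and all derivatives at that point. The dimension is taken sufficiently large, and the initial point is $0$.

**Theorem 4.1.** For every $p\ge1$ there are $c,C>0$ with the following property. Let

$$a=\frac\alpha\varepsilon\Big(\frac{L_p}\varepsilon\Big)^{1/p}\ge C,\qquad 6\le\frac\Delta\alpha\le a^{\frac{4p^2}{(p+1)(3p+1)}}.\tag{4.3}$$

For any algorithm making at most $c\frac\Delta\alpha a^{2p/(3p+1)}$ queries, there is a function $\mathcal F$ satisfying Assumption 2.2, with $L_p$-Lipschitz $p$th derivative, on which the output has $\|\nabla\mathcal F\|>\varepsilon$ with probability at least $3/4$.

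*Proof.* Take $\mathcal F(x)=\alpha F(x/\rho)$ with $\rho=(C'\alpha/L_p)^{1/(p+1)}$, and choose

$$K=\lfloor c'a^{2p/(3p+1)}\rfloor,\qquad B=\big\lfloor\min\{\Delta/(6\alpha),\,K^{2p/(p+1)}\}\big\rfloor.$$

For large $C'$, Lemmas 2.1 and 4.2 give the required properties of $\mathcal F$. For small $c'$, the gradient bound of Lemma 4.4 exceeds $\varepsilon$ after scaling. By (4.3), $T=\Omega(\frac\Delta\alpha a^{2p/(3p+1)})$.

It remains to show that $T-1$ queries to $F$ do not suffice. Draw $(e_l)$ uniformly at random. Consider the simulated run in which the $j$th query $x^j$ is answered using $F^{[j]}$, and call the output $x^T$.

The point $x^j$ depends only on the random seed and $e_1,\dots,e_{j-1}$. Conditionally on these, for $l\ge j$,

$$\mathbb E(e_l^\top x^j)^2\le\frac{\|x^j\|^2}{n-T}.$$

For large $n$, Chebyshev's inequality and a union bound give the following with probability at least $3/4$: every $x^j$ of norm at most $R+3$ satisfies $|e_l^\top x^j|<\eta/2$ for all $l\ge j$.

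On this event, Lemma 4.3 shows that the simulated and true runs coincide. Lemma 4.4 then applies to the output. Averaging yields one fixed choice of $(e_l)$ with the claimed failure probability. ∎

To obtain the factor $\kappa^{3/7}$, we realize $F$ as a value function. The embedding is a form of the conjugation idea in [5, Section 5.2].

**Theorem 4.2.** Let $\kappa\ge4$ and $\alpha\le\mu^3/\ell_2^2$. Suppose that (4.3) holds for a sufficiently large absolute constant $C$, with $p=2$ and with $\ell_2\kappa^{3/2}$ in place of $L_2$. Any algorithm that finds a point with $\|\nabla\mathcal F\|\le\varepsilon$ with probability at least $1/2$, on every problem satisfying Assumptions 2.1 and 2.2, needs

$$\Omega\big(\Delta\alpha^{-3/7}\ell_2^{2/7}\kappa^{3/7}\varepsilon^{-6/7}\big)$$

queries to $f$.

*Proof.* Put $\rho=(C'\alpha/\ell_2)^{1/3}$ and $\nu=3\mu\rho^2/(2\alpha)$. By the bound on $\alpha$, taking $C'$ large makes $\nu$ exceed any prescribed absolute constant. Define

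$$F_\nu(y):=\min_u\{F(u)+\tfrac\nu2\|u-y\|^2\},$$

$$f(x,y):=\alpha F_\nu(y/\rho)-\tfrac{3\mu}4\big\|y-\tfrac{\sqrt\kappa}2x\big\|^2.$$

*Regularity.* We have $\nabla^2F_\nu=A(I+A/\nu)^{-1}$, where $A$ is the Hessian of $F$ at the minimizer and $\|A\|\le\nu/4$. Hence $\|\nabla^2F_\nu\|\le\nu/3$, and $\nabla^2F_\nu$ is $\mathcal O(1)$-Lipschitz uniformly in $\nu$. It follows that $f$ is $\mu$-strongly concave in $y$, has $\ell_2$-Lipschitz Hessian, and satisfies $\|\nabla^2f\|\le2\mu+\frac38\ell_1\le\ell_1$.

*Value function.* We have $F_\nu(y)-\frac\nu2\|y-u\|^2\le F(u)$, with equality at $y=u+\nabla F(u)/\nu$. Thus

$$\mathcal F(x)=\alpha F\big(\sqrt\kappa\,x/(2\rho)\big).$$

Up to constants, this is the instance of Theorem 4.1 for $L_2=\ell_2\kappa^{3/2}$. Choose $K$ and $B$ as there.

*Information.* We claim that $F_\nu=(F^{[j]})_\nu$ near any $y$ such that $\|y\|>R+3$, or $|y_l|<\eta/2$ for all $l\ge j$. Let $u$ be the minimizer defining $(F^{[j]})_\nu(y)$. Then

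$$u=y-\nabla F^{[j]}(u)/\nu,\qquad \|u-y\|\le\tfrac12.$$

In the first case, $\|u\|>R+2$. In the second, the piece $Z$ contributes a nonnegative multiple of $u$ to the gradient. The other pieces contribute $0$ to coordinates $l>j$, and at most $e^7\beta$ in absolute value to coordinate $j$, since $|u_j|\le1$. As $\beta\le6\eta$, for large $\nu$ we get

$$|u_l|\le|y_l|+e^7\beta/\nu<\eta\qquad(l\ge j).$$

In both cases, Lemma 4.3 gives $F=F^{[j]}$ near $u$. By strong convexity, $u$ is also the minimizer defining $F_\nu(y)$. The same holds for nearby $y$, which proves the claim.

The simulation in Theorem 4.1 now applies to the rescaled $y$-components of the queries and to the rescaled output. ∎

**Remark 4.1.** For $p=2$ and fixed $\Delta,L_2$, the upper bound on $\Delta/\alpha$ in (4.3) reads $\alpha\gtrsim\varepsilon^{24/37}$. This includes $\alpha=\sqrt{L_2\varepsilon}$ for small $\varepsilon$. The hard value function also has bounded gradient, as assumed in [1, Section 3].

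By Lemma 2.1, the instance at the endpoint gives the lower bound $\Omega(\varepsilon^{-42/37})$ for every smaller $\alpha$. Since that instance is quasiconvex, second-order methods cannot attain the convex rate $\varepsilon^{-6/7}$ on quasiconvex functions.

## 5 Conclusions

When homogenization creates the only negative eigenvalue, the $\varepsilon^{-3/2}$ rate is no longer optimal. At the parameter used by HSDA, the exact order is $\varepsilon^{-15/14}$, and the dependence on $\alpha$, $\Delta$, the Hessian Lipschitz constant and the condition number is sharp as well.

Two questions remain open here. For $\alpha\ll\varepsilon^{24/37}$, our second-order bounds do not match. We also do not know whether the gradient bound $\tilde{\mathcal O}(\varepsilon^{-5/4})$ stays optimal when $L_2$ is bounded independently of $\varepsilon$.
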